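# Smaller Convex Pareto Sets from Approximate Weighted Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation of a minimum size $\epsilon$-convex Pareto set for problems with an approximation scheme Comb for weighted sums of the objectives. For two objectives, Diakonikolas and Yannakakis obtained factor 6 in the discrete case and factor 3 in the continuous case, with a lower bound of 2 for both. We obtain factor 3 in the discrete case, even against the continuous optimum OPT. For two minimization objectives we show that 3 is the right answer in both cases and for every $\epsilon$: no polynomial black-box algorithm does better, and doing better is NP-hard for delay-constrained shortest paths. For two maximization objectives and any fixed integer $r\ge1$, we compute $\mathrm{OPT}+\lceil \mathrm{OPT}/r\rceil$ points in the continuous case and twice as many in the discrete case. For three maximization objectives we obtain a constant factor without relaxing $\epsilon$. For fixed $d\ge4$ maximization objectives, the best size that a polynomial black-box algorithm can guarantee for all $\epsilon$ is $\mathrm{OPT}^{\lfloor d/2\rfloor}$, up to a logarithmic factor.

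## 1 Introduction

When solutions are judged by several criteria, such as the cost and the reliability of a network, there is rarely a single best one. The possible compromises form the *Pareto curve*. This curve is usually too large to list, and the person who has to choose can examine only a few candidates. We therefore want the smallest set of solutions that represents the curve within a prescribed error.

An *$\epsilon$-Pareto set* [PY] contains, for every solution, one that is at most a factor $1+\epsilon$ worse in each objective. If solutions can be mixed, or if preferences are weighted sums, it is enough that a convex combination of members of the set has this property. This gives the *$\epsilon$-convex Pareto* ($\epsilon$-CP) sets of Diakonikolas and Yannakakis [DY2]. Minimizing the size of such a set has two versions. In the *discrete* case its members must be solutions. In the *continuous* case they may themselves be convex combinations of solutions.

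The algorithms of [DY2] see the problem through a routine Comb that optimizes weighted sums. With two objectives and an exact routine, they find the optimum in the continuous (polyhedral) case and achieve the best possible factor 2 in the discrete case. With an approximate routine a gap remained. Their main result for this setting (Theorem 5.6) gives factor 6 in the discrete case and 3 in the continuous case, while their lower bound is 2. They also showed that, over all problems with three or more objectives, no bounded factor is possible unless $\epsilon$ is relaxed.

Later work on convex approximation [Dia, DDY, BHRTV, HHRT, HRT, NRTW] has dealt mainly with the number of calls, parametric problems and practical running time. As far as we know, it has not narrowed this gap. For ordinary $\epsilon$-Pareto sets with two objectives, the tight black-box factor is 3 [VY], and factor 2 is attainable with a stronger routine [DY1]. Our lower bound for minimization adapts the three-point configuration of [VY] so that convex combinations do not help, and our hardness proof uses Partition chains as in [DY1].

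In computational geometry, Agarwal, Phillips and Yu [APY] showed that halving $\epsilon$ increases the size of a minimum $\epsilon$-kernel from $k$ to $O(k^{\lfloor d/2\rfloor}\log^{d-2}(1/\epsilon))$. They also noted that a logarithmic loss is unavoidable for $d=3$. Section 5 follows their plan of working face by face on an optimal solution, and uses their cyclic polytope example. We avoid their factor $\log^{d-2}(1/\epsilon)$ by decreasing $\epsilon$ by only a polynomially small amount.

Our results are as follows. Section 2 gives the definitions and the two-phase algorithm of [DY2], which we use throughout with a finer precision. What is new is its analysis, which rests on bounds for the growth of the optimum when $\epsilon$ decreases slightly. Section 3 proves these bounds in the plane. Section 4 contains the main result: factor 3 in the discrete case, for objectives of any type, measured against the continuous optimum (Theorem 4.2). For minimization we prove a matching lower bound in both cases, for every $\epsilon$ and every size of the optimum (Theorem 4.1). For two maximization objectives the continuous factor drops from 3 to 2, and for a large optimum the continuous and discrete factors come arbitrarily close to 1 and 2 (Theorem 4.3). The same limits are approached for minimization when $\epsilon\le1$ and the optimum is large compared with the bit length of the values. Section 5 treats $d\ge3$ maximization objectives. For problems that minimize one objective and maximize the other, we prove only the upper bound 3.

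## 2 Preliminaries

The number $d$ of objectives is fixed and $\epsilon>0$ is rational. An instance determines a compact set $A$ of *solution points*. All objective values lie between $2^{-m}$ and $2^m$, where $m$ is polynomial in the size of the instance. We write $\mathcal{CH}$ for the convex hull.

To treat all types of objectives together, we negate the maximized coordinates, so that smaller is always better. For $\tau>0$, let $T_\tau$ be the diagonal map that multiplies the minimized coordinates by $\tau$ and the maximized ones by $1/\tau$. If $\tau\ge1$ and $z\in\mathcal{CH}(A)$, then $T_{1/\tau}z\le z\le T_\tau z$.

A point $s$ *$\tau$-covers* $z$ if $s\le T_\tau z$. A finite set $S\subseteq\mathcal{CH}(A)$ is a *$\tau$-cover* of $A$ if every point of $A$ is $\tau$-covered by a point of $\mathcal{CH}(S)$. An $\epsilon$-CP set is thus a $(1+\epsilon)$-cover. Let $\mathrm{OPT_C}(A,\tau)$ be the minimum size of a $\tau$-cover, and let $\mathrm{OPT_D}(A,\tau)$ be the minimum under the restriction $S\subseteq A$. Clearly $\mathrm{OPT_C}\le\mathrm{OPT_D}$. When the arguments are omitted, they are $A$ and $1+\epsilon$.

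A *weight* is a nonzero vector $w\ge0$. For the point set under discussion, let $h(w)$ be the minimum of $w\cdot z$ over its points. A point of the convex hull that attains this minimum is *optimal for $w$*. The function $h$ is continuous, concave and positively homogeneous. We say that $s$ *$\tau$-serves* $w$ if
$$w\cdot T_{1/\tau}s\le h(w).$$
The following duality is standard; see [HRT, Proposition 2.9] for objectives of the same type.

**Lemma 2.1.** *A set $S$ is a $\tau$-cover iff every weight is $\tau$-served by a point of $S$. The weights $\tau$-served by one point form, together with $0$, a closed convex cone.*

*Proof.* A point $z$ is $\tau$-covered by a point of $\mathcal{CH}(S)$ iff $z\in\mathcal{CH}(T_{1/\tau}S)+\mathbf R^d_+$. By separation, this holds iff $\min_{s\in S}w\cdot T_{1/\tau}s\le w\cdot z$ for all weights $w$. The second claim follows from the properties of $h$. ∎

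The routine $\mathrm{Comb}_\delta$ takes a weight and returns a solution whose weighted sum is within a factor $1+\delta$ of the optimum. For mixed objectives, the absolute error must be at most $\delta|h(w)|$. The routine $\mathrm{GAP}_\delta$ takes a vector $b$. It either returns a solution that dominates $b$, or reports that no solution is better than $b$ by a factor $1+\delta$ in all objectives. A routine is *polynomial* if it runs in polynomial time for each fixed $\delta$, and *fully polynomial* if its time is also polynomial in $1/\delta$. We use two known results.

**Fact 2.1** ([PY]; [DY2, Theorem 3.1 and the comment on mixed objectives]). *Given a (fully) polynomial $\mathrm{Comb}_\delta$ or $\mathrm{GAP}_\delta$ routine, a $\delta$-CP set $R\subseteq A$ can be computed in (fully) polynomial time.*

**Fact 2.2** ([DY2, Theorems 4.1 and 6.1]). *Let $R$ be an explicitly given finite set and let $\tau>1$ be rational. For $d=2$, a minimum $\tau$-cover of $R$ can be computed in polynomial time, in both versions. In the discrete version, an optimum of size $K$ can be approximated in polynomial time within a constant factor for $d=3$, and within a factor $O_d(\log(1+K))$ for any fixed $d$.*

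*Notation:* Throughout, $\rho=1+\epsilon$ and $\alpha_0=\epsilon/(1+\epsilon)$. For a parameter $0<\delta<\epsilon$ we put $\gamma=1+\delta$. The *two-phase algorithm* of [DY2] is the following.

1. Compute a $\gamma$-cover $R\subseteq A$ by Fact 2.1.
2. Compute a $(\rho/\gamma)$-cover $Q$ of $R$ by Fact 2.2, in the required version, and output $Q$.

**Lemma 2.2.** *The set $Q$ is an $\epsilon$-CP set of $A$, and $\mathrm{OPT_C}(R,\rho\gamma)\le\mathrm{OPT_C}(A,\rho)$.*

*Proof.* Covering is preserved under convex combinations, and covering ratios multiply. This gives the first claim. For the second, take a minimum $\rho$-cover of $A$ and replace each of its points by a point of $\mathcal{CH}(R)$ that $\gamma$-covers it. The result is a $\rho\gamma$-cover of $R$. ∎

It therefore suffices to compare the optima of a finite set $R$ at the two ratios $\rho\gamma$ and $\rho/\gamma$.

## 3 Two Objectives - Explicitly Given Points

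Let $R$ be a finite set of solution points in the plane. We order the weights by slope. By Lemma 2.1, the weights served by one point then form a closed interval.

Any $p\in\mathcal{CH}(R)$ is dominated by an undominated point of $\mathcal{CH}(R)$, which serves every weight that $p$ serves. An undominated point is optimal for some weight. Hence it lies on a vertex or an edge of $\mathcal{CH}(R)$ and is a convex combination of two points of $R$. In particular,
$$\mathrm{OPT_D}(R,\tau)\le2\,\mathrm{OPT_C}(R,\tau).\tag{1}$$

### 3.1 Discrete Space

The analysis in [DY2] pays a factor 2 for (1) and a further factor 3 for decreasing the ratio. We show that three points can do both jobs at once.

**Theorem 3.1.** *Let the objectives be of any type. If $\tau>1$ and $1<\beta\le1+\frac1{12}(1-1/\tau)$, then*
$$\mathrm{OPT_D}(R,\tau/\beta)\le3\,\mathrm{OPT_C}(R,\tau).$$

Put $\tau'=\tau/\beta$. Fix an undominated point $p\in\mathcal{CH}(R)$ and a weight $c$ for which it is optimal. Let $J=[u,v]$ be the interval of weights that $p$ $\beta$-serves; it contains $c$. We spend one point on $J$ and one on each side of $J$.

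**Lemma 3.1.** *Some point of $R$ $\tau'$-serves every weight in $J$.*

*Proof.* Write $p=\theta q+(1-\theta)q'$ with $q,q'\in R$. Each coordinate has a fixed sign, so
$$1=\theta+(1-\theta),\qquad |p_i|=\theta|q_i|+(1-\theta)|q'_i|\quad(i=1,2).$$
One of the two points contributes at least half of the total in two of these three equations. Let it be $q$; in particular $\theta>0$.

Fix $w\in J$. Put $g_z=w\cdot z-h(w)$, which is nonnegative on $\mathcal{CH}(R)$, and $\|z\|=w_1|z_1|+w_2|z_2|$. For $\lambda\ge1$, the point $z$ $\lambda$-serves $w$ iff $g_z\le w\cdot(z-T_{1/\lambda}z)$. Moreover,
$$(1-1/\lambda)\|z\|\le w\cdot(z-T_{1/\lambda}z)\le(\lambda-1)\|z\|.\tag{2}$$
Let $\eta=\beta-1\le1/12$. Since $g_{q'}\ge0$ and $w\in J$, we have $\theta g_q\le g_p\le\eta\|p\|$.

We claim that $\theta\|q\|\ge\|p\|/8$. This is clear if $q$ contributes half of both coordinates. Otherwise $\theta\ge1/2$ and, say, $\theta|q_1|\ge|p_1|/2$. Then
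$$w_1|p_1|\le2\theta\|q\|\qquad\text{and}\qquad|h(w)|\le\|q\|+g_q\le2\theta\|q\|+2g_p.$$
The identity $w\cdot p=h(w)+g_p$ gives $w_2|p_2|\le w_1|p_1|+|h(w)|+g_p$. Hence
$$\|p\|\le2w_1|p_1|+|h(w)|+g_p\le6\theta\|q\|+3g_p\le6\theta\|q\|+\|p\|/4,$$
which proves the claim.

It follows that $g_q\le8\eta\|q\|$. Also $1-1/\tau'=(1-1/\tau)-\eta/\tau\ge11\eta$. By (2), $q$ $\tau'$-serves $w$. ∎

**Lemma 3.2.** *Let $q\in R$ be optimal for $v$. Every weight after $v$ that is $\tau$-served by $p$ is $\tau'$-served by $q$. The symmetric statement holds for $u$.*

*Proof.* Let $w$ be such a weight, and put $p'=T_{1/\beta}p$. The weights just after $v$ are not in $J$, so by continuity $v\cdot p'=h(v)=v\cdot q$. On the other hand, $c\cdot p'<c\cdot p\le c\cdot q$. The linear function $x\mapsto x\cdot(q-p')$ thus vanishes at $v$ and is positive at $c$, which precedes $v$. So it is nonpositive from $v$ onward.

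Put $w'=T_{1/\tau'}w$. Since the map is diagonal, we must show that $w'\cdot q\le h(w)$. If $w'$ does not precede $v$, then
$$w'\cdot q\le w'\cdot p'=w\cdot T_{1/\tau}p\le h(w).$$
Suppose that $w'$ precedes $v$, which can happen only for mixed objectives. Then the segment from $w'$ to $w$ contains a positive multiple $v'$ of $v$. Every $z\in R$ satisfies $w'\cdot z\le w\cdot z$, and therefore $w'\cdot z\le v'\cdot z\le w\cdot z$. Hence $w'\cdot q\le v'\cdot q=h(v')\le h(w)$. ∎

*Proof of Theorem 3.1.* Take a minimum continuous $\tau$-cover consisting of undominated points. Replace each of them by the at most three points of Lemmas 3.1 and 3.2. By Lemma 2.1, the result is a $\tau'$-cover. ∎

### 3.2 Continuous Space

Here both objectives are of the same type. The *error* of $z$ at $w$ is
$$e_z(w)=\frac{w\cdot z-h(w)}{|h(w)|},$$
which is affine in $z$. The point $z$ $\tau$-serves $w$ iff $e_z(w)\le\alpha(\tau)$, where $\alpha(\tau)=\tau-1$ for minimization and $\alpha(\tau)=1-1/\tau$ for maximization. We then also say that $z$ serves $w$ *at level* $\alpha(\tau)$.

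**Theorem 3.2.** *Let $r\ge1$ be an integer, $\tau>1$, $\alpha=\alpha(\tau)$ and $k=\mathrm{OPT_C}(R,\tau)$.*

*a. For maximization, if $\alpha(\tau')\ge\alpha\,(1-(\alpha/2)^{2r})$, then $\mathrm{OPT_C}(R,\tau')\le k+\lceil k/r\rceil$.*

*b. For minimization, if $\Delta\ge\max\{3,\alpha\}$ and $\alpha(\tau')\ge\alpha\,(1-(\alpha/(2\Delta))^{2r})$, then $\mathrm{OPT_C}(R,\tau')\le(1+1/r)k+O(1+m/\log\Delta)$.*

Call a closed interval $W$ of weights *$\Delta$-balanced* if $e_z(w)\le\Delta$ whenever $w\in W$ and $z$ is optimal for some weight in $W$. On such an interval one extra point creates slack, and the slack can be passed along to the next $r$ points.

**Lemma 3.3.** *Let $W$ be $\Delta$-balanced, let $\alpha=\alpha(\tau)\le\Delta$ with $\tau>1$, and put $\kappa=\alpha/(2\Delta)$. If $k$ points of $\mathcal{CH}(R)$ together serve $W$ at level $\alpha$, then $k+\lceil k/r\rceil$ points of $\mathcal{CH}(R)$ serve $W$ at level $\alpha'=\alpha(1-\kappa^{2r})$.*

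*Proof.* Split $W$ into at most $k$ consecutive intervals $[b_{i-1},b_i]$, each served by one point $p_i$. We group the intervals into blocks of at most $r$. It is then enough to treat $k\le r$ intervals using $k+1$ points. Let $z_i$ be optimal for $b_i$.

We may assume that $p_i$ is optimal for some $c_i\in[b_{i-1},b_i]$. Indeed, we may take $p_i$ undominated, hence optimal for some weight $c$. If $c$ comes after $b_i$, then $x\cdot(z_i-p_i)$ is nonpositive at $x=b_i$ and nonnegative at $x=c$. It is therefore nonpositive before $b_i$, and we can replace $p_i$ by $z_i$. The case where $c$ precedes $b_{i-1}$ is symmetric.

Scale the weights so that $|h(b_i)|=|h(c_i)|=1$. The function $h+\alpha'|h|$ is a positive multiple of $h$, so it is concave. Consequently, for $|h(b)|=|h(c)|=1$ and $\mu\in[0,1]$,
$$(1-\mu)e_z(b)+\mu e_z(c)\le\alpha'\ \Longrightarrow\ z\text{ serves }(1-\mu)b+\mu c\text{ at level }\alpha'.\tag{3}$$

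Put $\theta_i=\kappa^{2i}$, $q_0=z_0$, and $q_i=(1-\theta_i)p_i+\theta_iz_i$ for $1\le i\le k$. For every $i\ge0$,
$$e_{q_i}(b_i)\le(1-\theta_i)\alpha\le\alpha'.$$
Fix $i\ge1$. Let $\mu=\kappa\theta_{i-1}$, so that $\theta_i=\kappa\mu$, and let $u=(1-\mu)b_{i-1}+\mu c_i$. Balance and $\kappa\le1/2$ give
$$(1-\mu)e_{q_{i-1}}(b_{i-1})+\mu e_{q_{i-1}}(c_i)\le(1-\theta_{i-1})\alpha+\mu\Delta=\alpha-\theta_{i-1}\alpha/2\le(1-\theta_i)\alpha.$$
We also have $e_{q_i}(b_{i-1})\le\alpha+\theta_i\Delta$ and $e_{q_i}(c_i)\le\theta_i\Delta$. Therefore
$$(1-\mu)e_{q_i}(b_{i-1})+\mu e_{q_i}(c_i)\le(1-\mu)\alpha+\theta_i\Delta=\alpha-\mu\alpha/2\le(1-\theta_i)\alpha.$$
By (3), both $q_{i-1}$ and $q_i$ serve $u$ at level $\alpha'$. So at this level $q_{i-1}$ serves $[b_{i-1},u]$ and $q_i$ serves $[u,b_i]$. ∎

*Proof of Theorem 3.2.* For maximization no error exceeds 1. The whole range of weights is thus 1-balanced, and part (a) follows from Lemma 3.3.

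For minimization, write the weights as $(1,\lambda)$ with $0\le\lambda\le\infty$. Cut the range $[2^{-2m},2^{2m}]$ into $\lceil4m/\log_2\Delta\rceil$ intervals whose endpoints differ by a factor of at most $\Delta$. Let $w,w'$ lie in one of them, and let $z$ be optimal for $w$.

- If $w\le w'$, then $w'\cdot z\le\Delta h(w)\le\Delta h(w')$.
- If $w'\le w$, then $w'\cdot z\le h(w)\le\Delta h(w')$.

So these intervals are $\Delta$-balanced. For $\lambda\le2^{-2m}$, every point satisfies $z_1\le w\cdot z\le2z_1$. The same comparison then gives $w'\cdot z\le4h(w')$, so this end interval is 3-balanced. By symmetry, so is the other.

We now have $N=O(1+m/\log\Delta)$ balanced intervals. An optimal cover splits the range of weights into at most $k$ intervals, and our cuts refine these into at most $k+N-1$ pieces. Applying Lemma 3.3 to each balanced interval gives at most $(1+1/r)(k+N-1)+N$ points in total. ∎

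## 4 Two Objectives - General Results

We begin with the lower bound for minimization and then give the matching algorithm. Section 4.3 shows when the factor 3 can be beaten.

### 4.1 Lower Bounds

A *generic* algorithm receives $\epsilon$ and $m$, and accesses the instance only through $\mathrm{Comb}_\delta$ or $\mathrm{GAP}_\delta$. It outputs solutions returned by the routine or, in the continuous case, convex combinations of them. It must produce an $\epsilon$-CP set for every valid routine. It is *polynomial* if all its calls have $1/\delta\le\mathrm{poly}(m,1/\epsilon)$.

The lower bounds do not restrict the number of calls. They also hold for randomized algorithms that are correct with probability $2/3$; the large output then occurs with probability at least $2/3$.

**Theorem 4.1.** *Let both objectives be minimized, and fix $\epsilon>0$ and $k\ge1$. Every polynomial generic algorithm outputs at least $3k$ points on some instance with $\mathrm{OPT_D}\le k$. This holds in both the discrete and the continuous case.*

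We use the usual indistinguishability argument [VY, DY2] in the following form.

**Lemma 4.1.** *Fix $\epsilon$, $k$, $N$, and any number of objectives of the same type. Suppose that for all large $n$ there are finite sets $A'\subseteq A$ with $O(n)$-bit coordinates such that:*

- *every point of $A$ is $(1+2^{-n})$-covered by a point of $A'$;*
- *$\mathrm{OPT_D}(A,\rho)\le k$ and $\mathrm{OPT_C}(A',\rho)\ge N$.*

*Then every polynomial generic algorithm outputs at least $N$ points on one of the instances $A$. In the discrete case, $\mathrm{OPT_D}(A',\rho)\ge N$ suffices.*

*Proof.* For large $n$, every call has $\delta\ge2^{-n}$. By the first condition, an exact routine for $A'$ is then a valid $\mathrm{Comb}_\delta$ or $\mathrm{GAP}_\delta$ routine for $A$. With this routine and the same $m$, the algorithm behaves identically on the two instances. On $A'$ it must output at least $N$ points. The same argument applies to the convex instances $\mathcal{CH}(A')$ and $\mathcal{CH}(A)$. ∎

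Let $0<\xi\le1$, and put $M=20\rho/\xi$, $L=200\rho^3/\xi^2$ and $E_j=\mathrm{diag}(L^j,L^{-j})$. For $1\le c\le2$, let $A_c$ consist of $k$ groups, where group $j$ is
$$E_j(c,c),\qquad E_j(1/\rho,M),\qquad E_j(M,1/\rho).$$

**Lemma 4.2.** *We have $\mathrm{OPT_D}(A_1,\rho)\le k$. If $c\ge1+\xi$, then $\mathrm{OPT_C}(A_c,\rho)\ge3k$.*

*Proof.* For $c=1$, the first point of each group $\rho$-covers the other two.

Let $c\ge1+\xi$. We exhibit $3k$ weights such that no point of $\mathcal{CH}(A_c)$ $\rho$-serves two of them. To describe those of group $j$, apply $E_j^{-1}$ to all points and call the new coordinates $(x,y)$. Points of later groups have $x\ge L/\rho$, points of earlier groups have $y\ge L/\rho$, and $L/\rho\ge M\ge1+\xi$.

In these coordinates, take the weights $(1,1)$, $(1,\mu)$ and $(\mu,1)$, where $\mu=\xi/(2\rho M)$. Comparing with the three points of group $j$, we see that a point serving them satisfies, respectively,
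$$x+y\le4\rho,\qquad x+\mu y\le1+\xi/2,\qquad\mu x+y\le1+\xi/2.\tag{4}$$

Every point of $A_c$ has $x\ge1+\xi$ or $y\ge M$. Thus $x/(1+\xi)+y/M\ge1$ on $\mathcal{CH}(A_c)$. A point serving $(1,\mu)$ has $x\le1+\xi/2$, and hence $y\ge M\xi/4=5\rho$. It therefore violates the other two inequalities in (4). By symmetry, a point serving $(\mu,1)$ also serves neither of the other two weights.

Now suppose that a point serves a weight of group $j$ and a weight of a later group. Each inequality in (4) bounds both coordinates by $U=2/\mu=80\rho^2/\xi^2$. In the coordinates of group $j$, the point therefore has $x\le U$ and $y\le U/L$. But every point of $A_c$ has $y\ge1/\rho$ or $x\ge L/\rho$, so $\rho y+\rho x/L\ge1$ on the convex hull. This is impossible, because $2\rho U/L=4/5$. ∎

Theorem 4.1 follows from Lemma 4.1 with $\xi=2^{-n}$, $A'=A_{1+\xi}$ and $A=A_1\cup A'$.

The same sets give a bound that does not depend on the black-box model. In the *bi-objective delay-constrained shortest path* problem, each edge of an acyclic graph has two costs and a delay. The solutions are the $s$-$t$ paths whose delay is within a given bound, and both costs are minimized. Its Comb problem is the restricted shortest path problem, which has an FPTAS [Has].

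**Proposition 4.1.** *For this problem and any fixed $\epsilon>0$ and $k\ge1$, it is NP-hard to distinguish $\mathrm{OPT_D}\le k$ from $\mathrm{OPT_C}\ge3k$.*

*Proof.* Take a Partition instance with positive integers $a_1,\dots,a_\ell$ of sum $2B$. Let $\xi=1/B$, and let the delay bound be $B$. For each $j\le k$, join $s$ to $t$ as follows.

- Add two edges of delay 0, with cost vectors $E_j(1/\rho,M)$ and $E_j(M,1/\rho)$.
- Add a chain of $\ell$ stages. Stage $i$ has two parallel edges: one with cost $E_j(a_i/B,a_i/B)$ and delay 0, and one with cost zero and delay $a_i$.

The best feasible path in chain $j$ has cost $E_j(c,c)$, where $cB$ is the smallest subset sum that is at least $B$. Apart from dominated points, the set of solution points is therefore $A_c$. If a partition exists then $c=1$, and otherwise $1+\xi\le c\le2$. Lemma 4.2 completes the proof. ∎

### 4.2 Approximate Comb Routine

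We now obtain the main result.

**Theorem 4.2.** *Consider a bi-objective problem, with objectives of any type, that has a (fully) polynomial $\mathrm{Comb}_\delta$ or $\mathrm{GAP}_\delta$ routine. For every $\epsilon>0$, we can compute in (fully) polynomial time an $\epsilon$-CP set that consists of at most $3\,\mathrm{OPT_C}\le3\,\mathrm{OPT_D}$ solution points.*

*Proof.* Run the discrete two-phase algorithm with $\delta=\alpha_0/25$. Then
$$\gamma^2\le1+\alpha_0/12\le1+\tfrac1{12}\bigl(1-1/(\rho\gamma)\bigr).$$
Theorem 3.1 with $\tau=\rho\gamma$ and $\beta=\gamma^2$, followed by Lemma 2.2, gives
$$|Q|=\mathrm{OPT_D}(R,\rho/\gamma)\le3\,\mathrm{OPT_C}(R,\rho\gamma)\le3\,\mathrm{OPT_C}(A,\rho).\qquad∎$$

### 4.3 Objectives of the Same Type

The instances of Lemma 4.2 need minimization objectives whose values spread over a wide range. Otherwise we can do better.

**Theorem 4.3.** *Consider a bi-objective problem with a (fully) polynomial $\mathrm{Comb}_\delta$ or $\mathrm{GAP}_\delta$ routine. Fix an integer $r\ge1$, and let $k=\mathrm{OPT_C}$. In the continuous case, we can compute in (fully) polynomial time an $\epsilon$-CP set of size at most*

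*a. $k+\lceil k/r\rceil$, if both objectives are maximized;*

*b. $(1+1/r)k+O(m)$, if both objectives are minimized and $\epsilon\le1$.*

*In the discrete case, the same holds with twice these bounds.*

*Proof.* We apply Theorem 3.2 to $R$ with $\tau=\rho\gamma$ and $\tau'=\rho/\gamma$. Write $\alpha=\alpha(\tau)$, and note that $\gamma-1/\gamma\le2\delta$.

For (a), take $\delta=(\alpha_0/2)^{2r+1}$. Then $\alpha\ge\alpha_0$ and
$$\alpha(\tau)-\alpha(\tau')=(\gamma-1/\gamma)/\rho\le2\delta\le\alpha(\alpha/2)^{2r}.$$
For (b), take $\Delta=3$ and $\delta=(\epsilon/(2\Delta))^{2r+1}$. Then $\epsilon\le\alpha\le3$ and
$$\alpha(\tau)-\alpha(\tau')=\rho(\gamma-1/\gamma)\le4\delta\le\alpha\bigl(\alpha/(2\Delta)\bigr)^{2r}.$$
In both cases, Theorem 3.2 and Lemma 2.2 bound the output of the two-phase algorithm. The discrete bounds follow from (1). ∎

If the routine is fully polynomial, we may take $\Delta=m+3$ in (b). The additive term then becomes $O(m/\log(m+3))$.

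For maximization, Theorems 4.2 and 4.3 give factor 3 in the discrete case and factor 2 in the continuous case ($r=1$). For large $k$, the discrete factor comes arbitrarily close to 2. The next proposition shows that each of these numbers is tight, the last one for algorithms that use Comb. From here on all objectives are maximized, and we return to positive coordinates.

**Proposition 4.2.** *Let both objectives be maximized.*

*a. Let $\epsilon\le1/4$. Every polynomial generic algorithm outputs, on some instance with $\mathrm{OPT_D}=1$, at least 3 points in the discrete case and at least 2 in the continuous case.*

*b. For every $k$ there are an $\epsilon$ and an instance with $\mathrm{OPT_D}\le k$ on which every discrete generic algorithm that uses only Comb, even an exact one, can be forced to output $2k$ points.*

*Proof.* (a) Let $c=1+2^{-n}<16/15$. Put $A'=\{(1/c,1/c),(\rho,1/4),(1/4,\rho)\}$ and $A=A'\cup\{(1,1)\}$. The point $(1,1)$ $\rho$-covers $A$.

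A single point that $\rho$-covers $A'$ has $x,y\ge1$, whereas $x+y<2$ on $\mathcal{CH}(A')$. So $\mathrm{OPT_C}(A',\rho)\ge2$. A discrete cover of $A'$ must contain the last two points, as they are the only ones with $x\ge1$ and $y\ge1$ respectively. They have $x+y\le3/2<2/(c\rho)$, so the first point is needed too. Now apply Lemma 4.1.

(b) Let $\phi=\pi/(4k)$ and let $a>0$ be small. Let $V$ consist of the $2k$ unit vectors at angles $(2j-1)\phi\pm a$, for $1\le j\le k$. The instance consists of $V$ and the midpoints of these $k$ pairs.

For a weight at angle $(2j-1)\phi+t$ with $|t|\le\phi$, the ratio of the optimum to the value of the $j$th midpoint is
$$\frac{\cos(|t|-a)}{\cos a\cos t}\le\rho_1:=1+\tan a\tan\phi.$$
For each $v\in V$, some weight is at angle $\phi-2a$ from $v$ and at angle at least $\phi$ from the rest of $V$. (For $v$ at angle $(2j-1)\phi+a$, take the angle $2j\phi-a$; the other case is symmetric.) Hence a $\rho$-cover contained in $V$ must be all of $V$ whenever
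$$\rho<\rho_2:=\cos(\phi-2a)/\cos\phi.$$
Since $\rho_2-\rho_1=a\tan\phi+O(a^2)$, we can choose $\rho_1<\rho<\rho_2$. The inequalities are strict, so they survive a small perturbation of $V$ to rational points. The $k$ midpoints form a $\rho$-cover, but an exact Comb routine can always answer with a point of $V$. ∎

## 5 d Objectives

Over all problems with $d\ge3$ objectives, no polynomial generic algorithm has a bounded ratio [DY2, Theorem 6.3]. We show that for maximization problems this obstruction begins only at $d=4$. In this section $H(w)$ is the maximum of $w\cdot z$ over the point set. The function $H$ is subadditive, and $s$ $\tau$-serves $w$ iff $w\cdot s\ge H(w)/\tau$.

### 5.1 Explicitly Given Points

**Theorem 5.1.** *Let $R$ be a finite set of solution points for $d\ge2$ maximization objectives. Let $\tau>1$, $\alpha=1-1/\tau$ and $\zeta=\alpha/(4d)$. Then*
$$\mathrm{OPT_D}\bigl(R,\tau/(1+2\zeta^d)\bigr)=O_d\bigl(\mathrm{OPT_C}(R,\tau)^{\lfloor d/2\rfloor}\bigr).$$

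The proof treats one simplicial cone of weights at a time.

**Lemma 5.1.** *Suppose that $s\in\mathcal{CH}(R)$ $\tau$-serves the weights $b_1,\dots,b_d$. Then there are fewer than $2^d$ points of $R$ that, together with $s$, serve every weight in the cone of $b_1,\dots,b_d$ with ratio $\tau/(1+2\zeta^d)$.*

*Proof.* Scale so that $H(b_i)=1$; then $b_i\cdot s\ge1-\alpha$. For each nonempty $F\subseteq\{1,\dots,d\}$, choose $z_F\in R$ optimal for $b_F=\sum_{i\in F}b_i$.

Let $w=\sum_i\lambda_ib_i$ be a weight in the cone. After scaling and renumbering, $1=\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}:=0$. Put $\Lambda=\sum_i\lambda_i$, so that $1\le\Lambda\le d$ and $H(w)\le\Lambda$.

Let $j$ be the first index with $\lambda_{j+1}\le\zeta\lambda_j$. Then $\lambda_j\ge\zeta^{d-1}$ and $\lambda_{j+1}\le\zeta$. Put $F=\{1,\dots,j\}$ and
$$Y=j-H(b_F)=\sum_{i\in F}(1-b_i\cdot z_F).$$
Every term of this sum is nonnegative.

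If $Y\le\alpha/2$, then
$$w\cdot z_F\ge\sum_{i\le j}\lambda_i-Y\ge\Lambda-d\zeta-\alpha/2\ge(1-3\alpha/4)H(w).$$
Since $1-3\alpha/4\ge(1-\alpha)(1+\alpha/4)\ge(1+2\zeta^d)/\tau$, the point $z_F$ serves $w$ as required.

If $Y>\alpha/2$, write $w$ as $\lambda_jb_F$ plus a nonnegative combination of the $b_i$. Subadditivity gives
$$H(w)\le\Lambda-\lambda_jY\le\Lambda-2d\zeta^d\le(1-2\zeta^d)\Lambda.$$
Hence $w\cdot s\ge(1-\alpha)\Lambda\ge(1+2\zeta^d)H(w)/\tau$, and $s$ serves $w$ as required. ∎

*Proof of Theorem 5.1.* Let $S$ be a minimum continuous $\tau$-cover, of size $k$. The set
$$P=\{w\ge0:\ w\cdot s\le1\text{ for all }s\in S\}$$
is a $d$-polytope with at most $k+d$ facets. Its facets can therefore be triangulated with $O_d(k^{\lfloor d/2\rfloor})$ simplices in total [McM, Cl].

Every weight has a positive multiple on a facet of the form $w\cdot s=1$. On that facet $s$ is the best point of $S$, so by Lemma 2.1 it $\tau$-serves the whole facet. Apply Lemma 5.1 to each simplex in these facets. Finally, replace each $s\in S$ by at most $d+1$ points of $R$ whose convex hull contains it. For every weight, one of these points is at least as good as $s$. ∎

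### 5.2 General Results

**Theorem 5.2.** *Consider a problem with $d$ maximization objectives and a (fully) polynomial $\mathrm{Comb}_\delta$ or $\mathrm{GAP}_\delta$ routine, and let $k=\mathrm{OPT_C}$. For every $\epsilon>0$, we can compute in (fully) polynomial time an $\epsilon$-CP set of solution points whose size is*

*a. $O(k)$, for $d=3$;*

*b. $O_d(k^{\lfloor d/2\rfloor}\log(1+k))$, for any fixed $d\ge4$.*

*Proof.* Run the discrete two-phase algorithm with $\delta=\frac12(\alpha_0/(4d))^d$. Take $\tau=\rho\gamma$ in Theorem 5.1. Then $\gamma^2\le1+4\delta\le1+2\zeta^d$. Together with Lemma 2.2, this gives $\mathrm{OPT_D}(R,\rho/\gamma)=O_d(k^{\lfloor d/2\rfloor})$. The bounds now follow from Fact 2.2. ∎

The exponent in (b) is optimal. The instance below is that of [APY], with an additional argument for the continuous case.

**Theorem 5.3.** *Fix $d\ge4$ maximization objectives and $k>d$, and let $\epsilon$ be sufficiently small in terms of $d$ and $k$. Every polynomial generic algorithm outputs $\Omega_d(k^{\lfloor d/2\rfloor})$ points on some instance with $\mathrm{OPT_D}\le k$, in both the discrete and the continuous case.*

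*Proof.* Take a rational cyclic polytope with $k$ vertices. It has $\Omega_d(k^{\lfloor d/2\rfloor})$ facets, and at least half of their outer normals lie in a common open halfspace. After a rational affine map, these normals have positive coordinates and the vertex set $V$ lies in the positive orthant.

For each of these facets $F$, scale its normal $w_F$ so that $w_F\cdot z=1$ on $F$, and let $z_F$ be the centroid of its vertices. Then $w_G\cdot z_F<1$ for $G\ne F$. We require $\epsilon$ to be so small that $\rho(1+w_G\cdot z_F)<2$ for all $G\ne F$.

With $c=1+2^{-n}$, let
$$A'=\{v/c:v\in V\}\cup\{\rho z_F\}_F,\qquad A=A'\cup V.$$
The set $V$ is a $\rho$-cover of $A$. In $A'$, a point $z$ that $\rho$-serves $w_F$ must have $w_F\cdot z\ge1$. For $F\ne G$, however, $(w_F+w_G)\cdot z<2$ holds on $A'$, and hence on its convex hull. So each of the chosen facets needs its own point, and Lemma 4.1 applies. ∎
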